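# What an Increasing Hazard Rate Is Worth in Quantile Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile bandits have been analysed under the assumption that rewards have a non-decreasing hazard rate, but with policies that make no use of it. We determine how many samples the assumption can save. From the spacings of the order statistics we build confidence intervals for quantiles that are optimal at every such distribution, up to a logarithmic factor in the sample size. They give a policy for certifying the $m$ arms with the highest $\tau$-quantiles that is optimal, up to one logarithmic factor, for every environment, every $\tau$ and every error level $\delta\le e^{-2}$. The saving is one-sided. It can reach order $1/(1-\tau)$ for rejecting an arm and order $1/\tau$ for accepting one, and never exceeds these orders. For arms with Weibull-type tails of index $p$ whose scales differ by a factor $\rho$, the optimal budget is $(1-\tau)^{-1/(1+p(\rho-1))+o(1)}$ as $\tau\to1$. Every distribution-free policy needs order $(1-\tau)^{-1}$.

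## 1 Introduction

In quantile best arms identification, an agent samples $K$ reward distributions and must find the $m$ with the highest $\tau$-quantiles. Zhang and Ong (2021) studied this task for rewards with a non-decreasing hazard rate (IHR). They use the assumption to prove concentration inequalities, while their policy, Q-SAR, ranks arms by a single order statistic. Other quantile policies are distribution-free (Szörényi et al., 2015; Nikolakakis et al., 2021; Howard and Ramdas, 2022). We ask: *how many samples can a policy save by using the IHR assumption?*

A toy example shows what is at stake. Take two arms distributed as $X$ and $2X$, and let $\tau$ be close to 1. To certify that the first arm is worse, a distribution-free policy must sample until it has explored that arm's $\tau$-quantile. Under IHR the cumulative hazard is convex, so it lies above its tangents, and moderate observations already bound extreme quantiles from above. Table 1 shows the effect. The better arm can be certified long before any reward as large as either quantile has been seen.

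| Distribution of $X$ | Q-SAR guarantee | Distribution-free lower bound | Optimum under IHR |
|---|---|---|---|
| Exponential | 2 | 1 | 1/2 |
| Absolute Gaussian | 2 | 1 | 1/3 |
| Weibull, shape $p>1$ | not covered | 1 | $1/(p+1)$ |

*Table 1. The exponent $\kappa$ in the budget $(1-\tau)^{-\kappa+o(1)}$ for arms $X$ and $2X$.*

The difficulty is that the right way to extrapolate depends on the unknown distribution, which ranges over an infinite-dimensional class. We show that the closest IHR alternative with a prescribed quantile always differs from the truth by a log hazard ratio that is unimodal up to sign. Testing all such ratios at once costs only $O(\log n)$.

Our **contributions** are:

**(i)** Confidence intervals and a two-sided concentration inequality for quantiles that adapt to every IHR distribution (Section 2).

**(ii)** A policy whose budget matches an instance-wise lower bound up to one logarithmic factor, and a fixed budget version of it (Section 4).

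**(iii)** Bounds of exact order on the largest gain from IHR, for accepting and for rejecting, and the exponents in Table 1 (Section 5).

## 2 Concentration Inequalities

This section states the results for one arm. Proofs are in Appendix A. Throughout, $c$ and $C$ are positive universal constants.

### 2.1 Problem Setting

For a distribution $F$ on $(0,\infty)$ with density $f_F$, write $S_F=1-F$ for the survival function, $h_F=f_F/S_F$ for the hazard rate, and $\Lambda_F=-\log S_F$ for the cumulative hazard.

**Assumption 1 (IHR).** Reward distributions belong to the class $\mathcal I$ for which $h_F$ is positive, finite and non-decreasing on $(0,\infty)$.

We need neither smoothness nor a positive lower bound on $h_F$. We set $h_F(0)=h_F(0+)$. Put
$$t=\log\frac1{1-\tau}.$$
The $\tau$-quantile $Q(F)$ is the unique solution of $\Lambda_F(x)=t$.

**Definition 1 (Distance to a threshold).** For $a\in(0,1/2]$ let
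$$D_a(F,G)=1-\int f_F^{1-a}f_G^{a}.$$
For $x>Q(F)$, let $d_a(F,x)$ be the infimum of $D_a(F,G)$ over $G\in\mathcal I$ with $Q(G)\ge x$. For $0<x<Q(F)$, take the infimum over $G\in\mathcal I$ with $Q(G)\le x$. Define $d_a^0(F,x)$ in the same way, with $G$ ranging over all distributions with positive density on $(0,\infty)$.

We drop the subscript when $a=1/2$, so that $D$ is the squared Hellinger distance. The divergence $D_a$ is at most the total variation distance. It is concave in $a\in[0,1]$ and vanishes at both ends, so
$$2aD\le D_a\le 2D.\tag{1}$$
The quantity $d_a^0(F,x)$ equals $D_a$ between Bernoulli distributions with parameters $F(x)$ and $\tau$. Data processing gives one inequality, and reweighting $F$ on each side of $x$ gives the other. Hence
$$0<d_a^0(F,x)\le d_a(F,x),\qquad d_a^0(F,x)\le|F(x)-\tau|.\tag{2}$$

### 2.2 Order Statistics

Let $u_1<\dots<u_n$ be the ordered sample and $u_0=0$. For a candidate distribution $G$, define the normalised spacings
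$$E_j(G)=(n-j+1)\big(\Lambda_G(u_j)-\Lambda_G(u_{j-1})\big).$$
Call a sequence or function *unimodal* if it is non-decreasing and then non-increasing. Either part may be empty.

**Definition 2 (Spacing statistic).** Let
$$Z(G)=\sup_v\ \sum_{j=1}^n\Big[v_j-(e^{v_j}-1)E_j(G)\Big],$$
where the supremum is over all $v\in\mathbb R^n$ such that $v$ or $-v$ is non-negative and unimodal.

The sum is the gain in log-likelihood from multiplying $h_G$ by $e^{v_j}$ on the $j$th spacing. Taking $v=0$ shows that $Z(G)\ge0$.

**Lemma 1 (Concentration of the spacing statistic).** If the sample is i.i.d. from $F$, then $\mathbb E\,e^{Z(F)/2}\le2(n+1)^5$.

### 2.3 Quantiles

Our main technical result is deterministic. It says that any value of the c.d.f. which the statistic fails to exclude is attained by an IHR distribution very close to the truth.

**Theorem 1 (Transfer inequality).** Fix any $0<u_1<\dots<u_n$. For all $F,G\in\mathcal I$, $x>0$ and $a\in(0,1/2]$, there is $G^*\in\mathcal I$ with $G^*(x)=G(x)$ and
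$$nD_a(F,G^*)\le1080\,\big(1+Z(F)+aZ(G)\big).$$
In particular, $x=Q(G)$ gives $Q(G^*)=Q(G)$.

Define the confidence set
$$\mathcal C_n(\beta)=\{Q(G):G\in\mathcal I,\ Z(G)\le\beta\}.$$
The constraints on $G$ are convex in $\Lambda_G$.

**Corollary 1 (Optimal confidence sets).** Let the sample be i.i.d. from $F\in\mathcal I$. Let $\delta\le e^{-2}$, $a=1/\log(1/\delta)$ and $\beta=2\log(2(n+1)^5/\delta)$.

1. With probability at least $1-\delta$, $Q(F)\in\mathcal C_n(\beta)$ for all $\tau$ simultaneously.
2. For $\eta\in(0,1)$, with probability at least $1-\eta$ and for all $\tau$ simultaneously,
$$\mathcal C_n(\beta)\subseteq\Big\{Q(G):G\in\mathcal I,\ nD_a(F,G)\le C\log\tfrac{n+1}{\eta}\Big\}.$$
3. If $G\in\mathcal I$ and $nD_a(F,G)\le1/10$, then any confidence set for the quantile with coverage $1-\delta$ over $\mathcal I$ contains $Q(G)$ with probability more than $1/4$.

There is also an estimator with no tuning parameter. Choose $\hat G\in\mathcal I$ with $Z(\hat G)\le\inf_{\mathcal I}Z+1$, and set $\tilde Q_n=Q(\hat G)$.

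**Corollary 2 (Two-sided concentration for quantiles).** For $x>Q(F)$,
$$\mathbb P(\tilde Q_n\ge x)\le4(n+1)^5\exp\big(-n\,d(F,x)/3240\big).$$
For $0<x<Q(F)$, the same bound holds for $\mathbb P(\tilde Q_n\le x)$.

**Comparison to related work:** Conservative quantile bounds under IHR go back to Hanson and Koopmans (1964), who extrapolate from two order statistics, and to Barlow and Proschan (1966). Dümbgen et al. (2017) showed that a related shape constraint tightens confidence bands in the tails. Chan et al. (2026) bound the sup-norm error of an IHR estimate from threshold data. As far as we know, none of these procedures has been shown to be optimal at each distribution.

Likelihood ratio inference under monotonicity was studied asymptotically by Banerjee and Wellner (2001). Instance-wise benchmarks have been attained for values of monotone and convex regression functions (Cai et al., 2013). They have also been attained for the centre of a symmetric density (Compton and Valiant, 2025), including symmetric unimodal densities with monotone hazard rate (Wang and Gao, 2026). Corollary 1 needs no symmetry and covers all quantile levels, including those beyond the range of the sample.

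## 3 Roadmap for Concentration Proofs

The proof of Theorem 1 has three steps. Let $I_j=(u_{j-1},u_j]$, and let $Y=n-j+1$ on $I_j$. Integrals involving $Y$ are over $(0,u_n]$. Define the convex function
$$\varphi(r)=1-a+ar-r^a\ge0.$$

The first step projects $h_F$ onto the monotone hazards with a prescribed value of $\Lambda(x)$. After discretisation, this is the following problem.

**Proposition 1 (Unimodal projection).** Let $h,g\in(0,\infty)^J$ be non-decreasing, let $\mu\in(0,\infty)^J$, and let $\theta\in[0,\infty)^J$ be unimodal. The function
$$\Phi(\xi)=\sum_j\mu_jh_j\,\varphi(\xi_j/h_j)$$
has a positive minimiser $g^*$ over the set
$$\Big\{0\le\xi_1\le\dots\le\xi_J,\ \sum_j\mu_j\theta_j\xi_j=\sum_j\mu_j\theta_jg_j\Big\}.$$
With $r_j=g_j^*/h_j$, one of $\log r$ and $-\log r$ is non-negative and unimodal. Moreover,
$$\Phi(g^*)\le\sum_j\mu_j\Big[(1-a)(1-r_j^{a})h_j+a(1-r_j^{a-1})g_j\Big].\tag{3}$$

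The second step bounds the right side of (3) by the spacing statistic.

**Lemma 2 (What $Z$ controls).** For a non-negative unimodal step function $w$ on $(0,u_n]$, let $V(w)=\sum_j\inf_{I_j}w$. For every $G\in\mathcal I$,
$$\int(1-e^{w})h_GY\le Z(G)-V(w),\tag{4}$$
$$\int(1-e^{-w})h_GY\le8Z(G)+5+V(w).\tag{5}$$
Also, for $1\le j\le n$ and $q=n-j+1$,
$$S_G(u_j)\le\frac qn\exp\Big(1+\frac{Z(G)}q\Big).\tag{6}$$

The third step passes from hazard rates back to distributions. For $F,G\in\mathcal I$, put $\psi=h_F\,\varphi(h_G/h_F)$ and $M=S_F^{1-a}S_G^a$. Since $-M'=((1-a)h_F+ah_G)M$, we have
$$D_a(F,G)=\int_0^\infty\psi M.\tag{7}$$

**Lemma 3 (From hazards to divergence).** If $\int_0^y\psi S_F\le S_F(y)$, then $D_a(F,G)\le9S_F(y)$.

**Remark 1 (Proof technique).** Lemma 1 uses Rényi's representation and Spitzer's (1956) cycle lemma, in the tradition of monotone likelihood ratio tests (Boswell, 1966). Extracting a test from the optimality condition of a Hellinger projection is also a known idea (Goldenshluger et al., 2015). The new ingredient is the unimodality in Proposition 1. It removes the need to learn $F$, which even for bounded monotone hazards would cost order $n^{1/3}$ in place of $\log n$.

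## 4 Quantile Bandits Policy: IHR-LUCB

An environment is $\nu=(F_1,\dots,F_K)\in\mathcal I^K$, and $1\le m<K$. Write $Q_i=Q(F_i)$ and order the quantiles as $Q_{o_1}\ge\dots\ge Q_{o_K}$. A set of $m$ arms is *wrong* if some arm outside it has a strictly larger quantile than some arm inside it.

**Definition 3 (Correctness and optimal budget).** A policy is *$\delta$-correct* if, on every environment in $\mathcal I^K$, it stops with a wrong set with probability at most $\delta$. Suppose $\nu$ has a unique optimal set $\mathcal S_m^*$. Then $N^*(\nu,\delta)$ is the least $N$ such that some $\delta$-correct policy, run on $\nu$, returns $\mathcal S_m^*$ within $N$ pulls with probability at least $3/4$.

The policy in this definition may be designed for $\nu$. Ours is not. It places the sets of Section 2 in the LUCB scheme of Kalyanakrishnan et al. (2012). Let
$$\beta(n,\delta)=2\log\big(2K(n+1)^7/\delta\big).$$

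> **Algorithm 1: IHR-LUCB.** Pull every arm once, then repeat:
>
> 1. For each arm $k$, with $n_k$ samples, let $\underline Q_k$ and $\overline Q_k$ be the infimum and supremum of $\mathcal C_{n_k}(\beta(n_k,\delta))$. Use $0$ and $\infty$ if the set is empty.
> 2. Let $\mathcal T$ be $m$ arms with the largest $\overline Q_k$. Choose $i\in\arg\min_{k\in\mathcal T}\underline Q_k$ and $j\in\arg\max_{k\notin\mathcal T}\overline Q_k$.
> 3. If $\underline Q_i\ge\overline Q_j$, return $\mathcal T$. Otherwise pull $i$ and $j$.

### 4.1 Theoretical Analysis

From now on $\nu$ has a unique optimal set. Define the problem complexity
$$H_a=\inf_{Q_{o_{m+1}}<x<Q_{o_m}}\ \sum_{i=1}^K\frac1{d_a(F_i,x)}.$$
Define $H_a^0$ likewise from $d^0_a$, and write $H=H_{1/2}$ and $H^0=H_{1/2}^0$. By (1), $H/2\le H_a\le H/(2a)$. Proofs for this section are in Appendix B.

**Theorem 2 (Upper bound).** IHR-LUCB is $\delta$-correct. For every $a\in(0,1/2]$ and $\eta\in(0,1)$, with probability at least $1-\delta-\eta$ it returns $\mathcal S_m^*$ after at most
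$$C\,H_a\Big(\log\frac{H_a}{\eta}+a\log\frac1\delta\Big)$$
pulls.

**Theorem 3 (Lower bound).** Let $\delta\le e^{-2}$ and $a=1/\log(1/\delta)$. Then $N^*(\nu,\delta)\ge H_a/200$. If policies must be $\delta$-correct for all rewards with positive densities on $(0,\infty)$, the lower bound becomes $H_a^0/200$, and
$$H_a^0\ge\frac m\tau+\frac{K-m}{1-\tau}.\tag{8}$$

Take this value of $a$ and $\eta=1/10$ in Theorem 2. We obtain
$$\boxed{\;H_a/200\ \le\ N^*(\nu,\delta)\ \le\ C\,H_a\log H_a\;}$$
and one policy attains the upper bound on all environments.

For a fixed budget $N\ge2$ we use the conversion of Balagopalan et al. (2026). Let $R=\lceil\log_2N\rceil$. For $\gamma=2^R,2^{R-1},\dots,2$, run IHR-LUCB with $\delta=e^{-\gamma}$ on at most $\lfloor N/R\rfloor$ fresh pulls. Return the answer of the first run that stops, or an arbitrary set if none does.

**Corollary 3 (Probability of error with a fixed budget).** This policy misidentifies $\mathcal S^*_m$ with probability
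$$e_N\le3H^{1/4}\exp\Big(-\frac{cN}{H\log N}\Big).$$

**Comparison to related work:** Zhang and Ong (2021) obtain an exponent of order $N/(H^\tau\log K)$ for Q-SAR, where $H^\tau$ is their problem complexity. Under their assumptions, Appendix C shows that
$$H\le H^0\le(1+\log K)H^\tau.\tag{9}$$
The exponent in Corollary 3 is therefore never smaller than theirs by more than a factor $O(\log N)$. Section 5 shows that it can be larger by a power of $1/(1-\tau)$.

The gap-based guarantees of Howard and Ramdas (2022) and Nikolakakis et al. (2021) are distribution-free. For exact identification, any such policy is subject to (8), however large the gaps are. IHR-LUCB can go polynomially below this bound.

## 5 The Gain from Monotonicity: Bounds and Examples

The ratio $d/d^0$ measures what IHR saves on one arm. The case $x>Q(F)$ corresponds to rejecting the arm, and $x<Q(F)$ to accepting it. We take $a=1/2$, which by (1) covers every fixed $\delta$ up to factors depending only on $\delta$. Proofs are in Appendix C.

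**Theorem 4 (Largest possible gain).** For every $\tau\in(0,1)$ and $F\in\mathcal I$,
$$\frac{d(F,x)}{d^0(F,x)}\le\frac{32}{1-\tau}\quad\text{if }x>Q(F),\qquad\quad\frac{d(F,x)}{d^0(F,x)}\le\frac{87}{\tau}\quad\text{if }0<x<Q(F).$$
For every $\tau$, the exponential distribution attains these bounds up to a universal constant, at $x=2Q(F)$ and $x=Q(F)/2$ respectively.

So at the median, IHR changes the complexity by at most a constant factor. At high levels it gives a large gain only for rejection. At low, risk-averse levels it gives a large gain only for acceptance.

The cost of rejection is governed by the tangents of the cumulative hazard.

**Proposition 2 (Tangent rule).** Let $0\le y\le Q(F)<x$ and $T=\Lambda_F(y)+h_F(y)(x-y)$. If $T\le t$ and $y>0$, then $d(F,x)\le S_F(y)$. If $T>t$, then
$$d(F,x)\ge\frac{S_F(y)}{350}\Big(\frac{T-t}{1+h_F(y)(x-y)}\Big)^2.$$

**Theorem 5 (Exponent for extreme quantiles).** Let $X\sim F\in\mathcal I$, where $h_F(u)\sim bu^{p-1}$ as $u\to\infty$ for some $b>0$ and $p\ge1$. Fix $K$, $m$, $\rho>1$ and $\delta\le e^{-2}$. Let $m$ arms be distributed as $\rho X$ and the others as $X$. As $\tau\to1$, both $H$ and $N^*(\nu,\delta)$ are
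$$(1-\tau)^{-\frac1{1+p(\rho-1)}+o(1)}.$$

**Example 1 (Many exponential arms).** Let $m$ arms be exponential with mean $\rho>1$, and let the others be exponential with mean 1. For a constant $C_\rho$ depending only on $\rho$,
$$H\le C_\rho\Big(\frac m{(1-\tau)^{1/\rho}}+(K-m)\log^2\frac1{1-\tau}\Big)\quad\text{for $\tau$ near 1},$$
$$H\le C_\rho\Big(m+\frac{K-m}\tau\Big)\quad\text{for $\tau$ near 0}.$$
Compare this with (8). At high levels, the cost of each rejected arm falls from $1/(1-\tau)$ to a squared logarithm. At low levels, the cost of each accepted arm falls from $1/\tau$ to a constant.

## 6 Conclusion and Discussion

We characterised, up to one logarithmic factor, the budget needed to certify the best quantile arms in every IHR environment. The assumption is worth little at central levels. At extreme levels it can be worth a polynomial factor, on one side of the decision only.

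Our lower bound concerns $\delta$-correct policies, and we do not claim that the fixed budget exponent of Corollary 3 is optimal. The constants are not optimised, and we have run no experiments. Finally, the policy relies on IHR for its correctness. By Theorem 3, any policy that improves substantially on $H^0$ must give up distribution-free correctness.

## A Concentration Inequality Proofs

### Proof of Lemma 1

By Rényi's representation, the variables $E_j=E_j(F)$ are i.i.d. standard exponential. Let $Z_k$ be the supremum of $\sum_{j\le k}[v_j-(e^{v_j}-1)E_j]$ over non-decreasing $v\in\mathbb R^k$.

Split $\{1,\dots,k\}$ into the faces of the least concave majorant of the partial sums of $E$. On a face of length $\ell$ and mean $\bar E$, the partial sums of $E_j-\bar E$ are non-positive and end at zero. Summation by parts gives $\sum(e^{v_j}-1)(E_j-\bar E)\ge0$ on that face. The face therefore contributes at most $\ell\chi(\bar E)$ to $Z_k$, where
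$$\chi(z)=\sup_v\,[v-(e^v-1)z]=z-1-\log z.$$
For a fixed block of length $\ell$, Chernoff's bound on both tails gives $\mathbb P(\ell\chi(\bar E)\ge s)\le2e^{-s}$. Hence $\mathbb E\,e^{\ell\chi(\bar E)/2}\le3$.

Almost surely, a composition $(\ell_1,\dots,\ell_r)$ of $k$ lists the faces exactly when each block stays below its chord and the block means decrease. Exactly one cyclic shift of a block stays below its chord. So the first condition has probability $1/\ell_i$ for block $i$, given its mean. The blocks are independent. When we sum over compositions with $r$ parts, symmetry under permuting the parts turns the second condition into a factor $1/r!$. Thus
$$\mathbb E\,e^{Z_k/2}\le\sum_r\frac1{r!}\sum_{\ell_1+\dots+\ell_r=k}\ \prod_{i=1}^r\frac3{\ell_i}=[z^k](1-z)^{-3},$$
where $[z^k]$ extracts a coefficient. Reversing the indices gives the same bound for non-increasing $v$.

Every $v$ in Definition 2 is, for some $k$, monotone on $\{1,\dots,k\}$ and oppositely monotone on the remaining indices. Sum over $k$ and the two orientations, and use independence of the two parts:
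$$\mathbb E\,e^{Z(F)/2}\le2\,[z^n](1-z)^{-6}=2\binom{n+5}5\le2(n+1)^5.\qquad\square$$

### Proof of Proposition 1

The function $\Phi$ is continuous and coercive, and $g$ is feasible, so a minimiser $g^*$ exists. It is positive. Otherwise, since $\varphi'(0+)=-\infty$, a small move towards $g$ would decrease $\Phi$.

Put $z_j=\varphi'(r_j)=a(1-r_j^{a-1})$. The constraints are linear, so there is a multiplier $\lambda\in\mathbb R$ such that
$$\sum_j\mu_j(z_j-\lambda\theta_j)\zeta_j\ge0$$
for every direction $\zeta$ that preserves monotonicity at $g^*$.

Let $\{k,\dots,l\}$ be a maximal block on which $g^*$ is constant. Lowering coordinate $k$ preserves monotonicity, and so does raising coordinate $l$. Also $r$, and hence $z$, is non-increasing on the block, because $h$ is non-decreasing. Therefore
$$\lambda\theta_k\ge z_k\ge\dots\ge z_l\ge\lambda\theta_l.$$

If $\lambda=0$, then $z=0$ and $r\equiv1$. Otherwise $\theta_k,z_k/\lambda,\dots,z_l/\lambda,\theta_l$ is a monotone run. The values of $\theta$ at the successive block endpoints form a unimodal sequence. Inserting monotone runs between neighbouring terms preserves unimodality, and so does deleting terms. Hence $z/\lambda$ is non-negative and unimodal. Since $\log r_j$ is an increasing function of $z_j$ that vanishes at $0$, the sequence $\operatorname{sign}(\lambda)\log r$ is non-negative and unimodal.

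Finally, $g$ is feasible, so $\sum_j\mu_jz_j(g_j-g_j^*)\ge0$. Add this to $\Phi(g^*)$ and use $\varphi(r)-r\varphi'(r)=(1-a)(1-r^a)$ to obtain (3). $\square$

### Proof of Lemma 2

Note that $E_j(G)=\int_{I_j}h_GY$. Put $v_j=\inf_{I_j}w$. This sequence is unimodal, because $v_j\ge\min(v_i,v_k)$ whenever $i<j<k$. Using $v$ in Definition 2 gives (4).

For (5), let $I_k$ contain a maximiser of $w$. For $j\le k-2$ we have $w\le v_{j+1}$ on $I_j$. Using the sequence $-(v_2,\dots,v_{k-1},0,\dots,0)$ in Definition 2 gives
$$\sum_{j\le k-2}\int_{I_j}(1-e^{-w})h_GY\le Z(G)+\sum_{j<k}v_j.$$
In the same way, the indices $j\ge k+2$ contribute at most $Z(G)+\sum_{j>k}v_j$.

At most three indices remain, and each contributes at most $E_j(G)$. The sequence with a single non-zero entry $-\log2$ shows that $E_j(G)\le2Z(G)+2\log2$. Adding the contributions proves (5).

For (6), use $v_i=\log(1+q/(n-i+1))$ for $i\le j$, and $v_i=0$ afterwards. Since $\log(1+s)\ge s-s^2/2$ and $\sum_{l\ge q}l^{-2}\le2/q$,
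$$Z(G)+q\Lambda_G(u_j)\ge\sum_{l=q}^n\log\Big(1+\frac ql\Big)\ge q\log\frac nq-q.\qquad\square$$

### Proof of Lemma 3

For $r\le1$ we have $\varphi''(r)\ge a(1-a)\ge a^2$, so $\varphi(r)\ge a^2(1-r)^2/2$. Thus $a(h_F-h_G)\le\sqrt{2h_F\psi}$ everywhere. Since $\int_0^yh_F/S_F\le1/S_F(y)$, the Cauchy–Schwarz inequality gives, for $u\le y$,
$$a\big(\Lambda_F(u)-\Lambda_G(u)\big)\le\Big(2\int_0^y\frac{h_F}{S_F}\int_0^y\psi S_F\Big)^{1/2}\le\sqrt2.$$
So $M\le e^{\sqrt2}S_F$ on $(0,y]$, and this interval contributes at most $e^{\sqrt2}S_F(y)$ to (7). Since $\psi M\le-M'$, the rest contributes at most $M(y)\le e^{\sqrt2}S_F(y)$. Finally, $2e^{\sqrt2}<9$. $\square$

### Proof of Theorem 1

Put $B=8Z(F)+8aZ(G)+6$.

**Step 1: construction of $G^*$.** Refine $I_1,\dots,I_n$ into $J$ cells of length at most $\varepsilon$, with $x$ as an endpoint if $x\le u_n$. On cell $j$, let $Y_j$ be the value of $Y$ and $\mu_j$ the integral of $Y$. Let $h_j$ and $g_j$ be the averages of $h_F$ and $h_G$ over the cell.

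Set $\theta_j=1/Y_j$ for cells to the left of $x$, and $\theta_j=0$ for the others. If $x>u_n$, add $(x-u_n)/\mu_J$ to $\theta_J$. Since $Y$ is non-increasing, $\theta$ is unimodal. If $\xi$ is read as a step function, extended beyond $u_n$ by its last value, then $\sum_j\mu_j\theta_j\xi_j=\int_0^x\xi$. In particular,
$$\sum_j\mu_j\theta_jg_j\le\Lambda_G(x),$$
with equality when $x\le u_n$.

Take $g^*$ from Proposition 1. Let $G^*$ have hazard $g_j^*$ on cell $j$, and a constant hazard of at least $g_J^*$ beyond $u_n$. By the last display, this constant can be chosen so that $\Lambda_{G^*}(x)=\Lambda_G(x)$. Then $G^*\in\mathcal I$ and $G^*(x)=G(x)$.

**Step 2: the bound with weight $Y$.** Read $r$ as a step function. Then (3) says
$$\Phi(g^*)\le(1-a)\int(1-r^a)h_FY+a\int(1-r^{a-1})h_GY,$$
where $r=e^{w}$ or $r=e^{-w}$ for a non-negative unimodal $w$.

If $r=e^w$, apply (4) to $(F,aw)$ and (5) to $(G,(1-a)w)$. If $r=e^{-w}$, apply (5) to $(F,aw)$ and (4) to $(G,(1-a)w)$. In both cases the terms $\pm a(1-a)V(w)$ cancel, and $\Phi(g^*)\le B-1$.

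Let $\psi=h_F\,\varphi(h_{G^*}/h_F)$, and let $\bar h$ be the step function with values $h_j$. By Hölder's inequality,
$$\int\psi Y-\Phi(g^*)=\int(\bar h^{1-a}-h_F^{1-a})(g^*)^aY\le\Big(\int|\bar h-h_F|Y\Big)^{1-a}\Big(\int g^*Y\Big)^a.$$
By monotonicity, $\int|\bar h-h_F|Y\le n\varepsilon h_F(u_n)$. The inequality $\varphi(r)\ge ar/2-1$ gives $\int g^*Y\le\frac2a(B+\int h_FY)$, a bound that does not depend on $\varepsilon$. Choosing $\varepsilon$ small enough, we obtain $\int\psi Y\le B$.

**Step 3: replacing $Y$ by $nS_F$.** Put $\pi=15B/n$. We show that $D_a(F,G^*)\le9\pi$, which proves the theorem. This is trivial if $\pi\ge1$, so assume $\pi<1$.

Then $\lceil B\rceil\le2B\le n$. Let $j=n-\lceil B\rceil+1$. Since $B\ge Z(F)$, inequality (6) gives $S_F(u_i)\le e^2(n-i+1)/n$ for all $1\le i\le j$. The same bound is trivial for $i=0$. As $2e^2<15$, it follows that
$$S_F(u_j)\le\pi\qquad\text{and}\qquad S_F\le15Y/n\ \text{ on }(0,u_j].$$
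The point $y$ with $S_F(y)=\pi$ therefore satisfies $y\le u_j$ and $\int_0^y\psi S_F\le15B/n=\pi$. Lemma 3 completes the proof. $\square$

### Proof of Corollaries 1 and 2

Part 1 of Corollary 1 follows from Lemma 1 and Markov's inequality.

For part 2, we have $Z(F)\le2\log(2(n+1)^5/\eta)$ with probability at least $1-\eta$. Also $a\beta\le2+\log(2(n+1)^5)$. Now apply Theorem 1.

For part 3, let $A$ be the event that the confidence set misses $Q(G)$. Hölder's inequality on $A$ and on $A^c$ gives
$$0.9\le(1-D_a(F,G))^n\le\mathbb P_G(A)^a+\mathbb P_F(A^c)^{1-a}\le e^{-1}+\mathbb P_F(A^c)^{1/2}.$$
Hence $\mathbb P_F(A^c)>1/4$.

For Corollary 2, note that $Z(\hat G)\le Z(F)+1$. On the event in question, Theorem 1 with $a=1/2$ gives $n\,d(F,x)\le1620(1+Z(F))$. Apply Lemma 1 and Markov's inequality. $\square$

## B Bandits Proofs

### Proof of Theorem 2

Let $\mathcal E_\delta$ be the event that, for every arm $k$ and every $n\ge1$, the first $n$ samples of arm $k$ satisfy $Z(F_k)\le\beta(n,\delta)$. By Lemma 1 and a union bound, $\mathbb P(\mathcal E_\delta)\ge1-\delta$. On this event $\underline Q_k\le Q_k\le\overline Q_k$ at all times, so the returned set cannot be wrong.

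Now work on $\mathcal E_\delta\cap\mathcal E_\eta$. Choose $x\in(Q_{o_{m+1}},Q_{o_m})$ such that the numbers $d_k=d_a(F_k,x)$ satisfy $\sum_k1/d_k\le2H_a$. Call arm $k$ *unresolved* if $\underline Q_k<x<\overline Q_k$.

The confidence set of an unresolved arm has points on both sides of $x$. By Theorem 1,
$$n_kd_k\le1080\big(1+\beta(n_k,\eta)+a\beta(n_k,\delta)\big).$$
Solving for $n_k$, and using $2\le K\le H_a$ and $1/d_k\le2H_a$, gives
$$n_k\le\frac C{d_k}\Big(\log\frac{H_a}\eta+a\log\frac1\delta\Big).\tag{10}$$

In a round that does not stop, $\underline Q_i<\overline Q_j$. We claim that $i$ or $j$ is unresolved.

**Case 1: $\overline Q_j\le x$.** Every optimal arm has an upper bound above $x$, so $\mathcal T=\mathcal S_m^*$. Then $\underline Q_i<\overline Q_j\le x<\overline Q_i$, and $i$ is unresolved.

**Case 2: $\overline Q_j>x$.** If $j$ is not unresolved, then $\underline Q_j\ge x$, so $j$ is optimal. Thus $\mathcal T$ contains a non-optimal arm, whose lower bound is below $x$. Then $\underline Q_i<x<\overline Q_j\le\overline Q_i$, and $i$ is unresolved.

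So every round increases a count $n_k$ that satisfies (10). Summing (10) over $k$ bounds the number of rounds. Each round uses two pulls, and initialisation uses $K\le H_a$. $\square$

### Proof of Theorem 3

We use a change of measure, as in Kaufmann et al. (2016). The order of the divergence is matched to the error level, as in Pensia et al. (2024).

Take a $\delta$-correct policy that returns $\mathcal S_m^*$ on $\nu$ within $N$ pulls with probability at least $3/4$. Let $\bar n_k$ be the expected number of pulls of arm $k$ among the first $N$. Then $\sum_k\bar n_k\le N$.

Let $i$ be optimal and $j$ non-optimal. Let $G_i,G_j\in\mathcal I$ satisfy $Q(G_i)<Q(G_j)$. We claim that
$$W:=\bar n_iD_a(F_i,G_i)+\bar n_jD_a(F_j,G_j)\ge1/100.\tag{11}$$

Form $\nu'$ by substituting $G_i,G_j$ for $F_i,F_j$. The set $\mathcal S_m^*$ is wrong for $\nu'$. Let $\mathcal L_s$ be the likelihood ratio of $\nu'$ to $\nu$ after $s$ pulls. Let $\sigma$ be the earliest of $N$, the stopping time of the policy, and the first $s$ with $\mathcal L_s\ge100$.

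A pull of $k\in\{i,j\}$ multiplies $\mathcal L^a$ by a factor with conditional mean $1-D_a(F_k,G_k)$. Other pulls leave it unchanged. Before $\sigma$ we have $\mathcal L^a\le10$, so
$$\mathbb E_\nu\mathcal L_\sigma^a\ge1-10W.$$

Let $A$ be the event that the policy has returned $\mathcal S_m^*$ by time $\sigma$. Then $\mathbb P_{\nu'}(A)\le\delta$. By Ville's inequality, $\mathbb P_\nu(A^c)\le1/4+1/100$. Hölder's inequality on $A$ and on $A^c$ gives
$$\mathbb E_\nu\mathcal L_\sigma^a\le\delta^a+0.26^{1-a}\le e^{-1}+0.51<0.9.$$
This proves (11).

Let $P_k=\{Q(G):G\in\mathcal I,\ \bar n_kD_a(F_k,G)<1/200\}$, which contains $Q_k$. Multiplying $h_G$ by a constant near 1 moves $Q(G)$ continuously and strictly monotonically, and changes $D_a(F_k,G)$ continuously. So $P_k$ is open.

By (11), $\sup P_j\le\inf P_i$ whenever $i$ is optimal and $j$ is not. By openness, some $x$ lies strictly above every point of every such $P_j$ and strictly below every point of every such $P_i$. Then $Q_{o_{m+1}}<x<Q_{o_m}$, and $\bar n_kd_a(F_k,x)\ge1/200$ for all $k$. Summing gives $N\ge H_a/200$.

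The argument applies unchanged to the class of all positive densities, with $d_a^0$ in place of $d_a$. Inequality (8) follows from (2). $\square$

### Proof of Corollary 3

Apply Theorem 2 with $a=1/2$ and $\eta=\delta=e^{-\gamma}$, and assume $C\ge1$. Put
$$\gamma_0=\frac12\Big(\frac{\lfloor N/R\rfloor}{CH}-\log H\Big)\le N.$$
A run with $\gamma\le\gamma_0$ returns $\mathcal S_m^*$ within its allowance with probability at least $1-2e^{-\gamma}$.

If $\gamma_0\ge2$, some run has $\gamma\in[\gamma_0/2,\gamma_0]$. The earlier runs return a wrong set with total probability at most $\sum_{k\ge1}e^{-2^k\gamma}\le e^{-\gamma}$. So $e_N\le3e^{-\gamma_0/2}$. If $\gamma_0<2$, this bound exceeds 1 and holds trivially. Finally, use $\lfloor N/R\rfloor\ge N/(2R)$. $\square$

## C Proofs for the Gain from Monotonicity

We first bound $d^0$ from below. Let $s=\Lambda_F(x)$ and $\omega=\min(|s-t|,1)$. Put
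$$A_1=e^{-\min(s,t)},\qquad A_2=1-e^{-\max(s,t)}.$$
These are the larger of $S_F(x),1-\tau$ and the larger of $F(x),\tau$. We have $A_1+A_2\ge1$ and $|F(x)-\tau|\ge A_1\omega/2$. Therefore
$$d^0(F,x)\ge\frac{(F(x)-\tau)^2}8\Big(\frac1{A_1}+\frac1{A_2}\Big)\ge\frac{A_1\omega^2}{32A_2}\ge\frac{e^{-\min(s,t)}\,\omega^2}{32\min(\max(s,t),1)}.\tag{12}$$

### Proof of (9)

Let $L>0$ be the smallest of the arms' lower bounds on the hazard rate. The gap $\Delta_i$ is $Q_i-Q_{o_{m+1}}$ for an optimal arm and $Q_{o_m}-Q_i$ for any other arm. With the gaps sorted increasingly, the definition of $H^\tau$ in Zhang and Ong (2021) gives
$$H^\tau\ge\max_j\frac{128\,j}{(1-\tau)^2L^2\Delta_{(j)}^2}.$$
Let $x$ be the midpoint of $Q_{o_{m+1}}$ and $Q_{o_m}$. Then $|\Lambda_{F_i}(x)-t|\ge L\Delta_i/2$. Every quantile is at most $t/L$, so $L^2\Delta_i^2\le t^2\le1/(1-\tau)$. By (12),
$$\frac1{d^0(F_i,x)}\le\frac{32}{1-\tau}\max\Big(1,\frac4{L^2\Delta_i^2}\Big)\le\frac{128}{(1-\tau)^2L^2\Delta_i^2}.$$
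Summing over the arms gives $H^0\le H^\tau\sum_{j\le K}1/j$. The inequality $H\le H^0$ follows from (2). $\square$

### Proof of Proposition 2

Suppose $T\le t$ and $y>0$. Let $G$ have hazard $\min(h_F,h_F(y))$. Then $\Lambda_G(x)=T\le t$, so $Q(G)\ge x$. The densities of $F$ and $G$ agree on $(0,y)$, so $D(F,G)\le S_F(y)$.

Now suppose $T>t$. Take $G\in\mathcal I$ with $\Lambda_G(x)\le t$, and put $\varepsilon=\sqrt{2eD(F,G)/S_F(y)}$. As $128e<350$, it suffices to prove
$$T-t\le8\varepsilon\big(1+h_F(y)(x-y)\big).\tag{13}$$
This is immediate if $\varepsilon>1/8$, because $\Lambda_F(y)\le t$. So let $\varepsilon\le1/8$, and define $y'$ by $\Lambda_F(y')=\Lambda_F(y)+1$.

Data processing gives $|\sqrt{S_G}-\sqrt{S_F}|\le\sqrt{2D(F,G)}$. On $[0,y']$ this implies $|\sqrt{S_G/S_F}-1|\le\varepsilon$, and hence $|\Lambda_G-\Lambda_F|\le4\varepsilon$.

If $x\le y'$, then $t\ge\Lambda_F(x)-4\varepsilon\ge T-4\varepsilon$. If $x>y'$, then convexity of $\Lambda_G$ and the bound $h_F(y)(y'-y)\le1$ give
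$$t\ge\Lambda_G(y)+(x-y)\frac{\Lambda_G(y')-\Lambda_G(y)}{y'-y}\ge\Lambda_F(y)-4\varepsilon+(1-8\varepsilon)h_F(y)(x-y).$$
Both cases imply (13). $\square$

### Proof of Theorem 4

Keep $s$ and $\omega$ as in (12).

**Rejection ($s>t$).** Multiply $h_F$ by $r=t/s$ on $(0,x)$. This gives $G\in\mathcal I$ with $Q(G)=x$. By (7), and since $1-r\le\omega/\min(s,1)$,
$$D(F,G)\le\frac{(1-\sqrt r)^2}2\int_0^se^{-v/2}\,dv\le(1-r)^2\min(s,1)\le\frac{\omega^2}{\min(s,1)}.$$
By (12), this is at most $32e^td^0(F,x)$.

**Acceptance ($s<t$).** Put $\lambda=(t-s)/\min(s,1)$. Multiply $h_F$ by $1+\lambda$ beyond the point where $\Lambda_F=(s-1)_+$. This again gives $G\in\mathcal I$ with $Q(G)=x$. By (7),
$$D(F,G)=e^{-(s-1)_+}\frac{(\sqrt{1+\lambda}-1)^2}{2+\lambda}\le e^{1-s}\Big(\frac\lambda{1+\lambda}\Big)^2\le\frac{e^{1-s}\omega^2}{\min(t,1)^2}.$$
By (12) and $\min(t,1)\ge\tau$, this is at most $32e\,d^0(F,x)/\tau$, and $32e<87$.

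**Sharpness.** Let $F$ be standard exponential, so that $Q(F)=t$.

For $\tau\ge1/2$, Proposition 2 with $y=0$ gives $d(F,2t)\ge c$, while $d^0(F,2t)\le1-\tau$ by (2).

For $\tau\le1/2$, any $G\in\mathcal I$ with $Q(G)\le t/2$ has $\Lambda_G(1)\ge2$ by convexity. So $d(F,t/2)\ge\frac12(e^{-1/2}-e^{-1})^2$, while $d^0(F,t/2)\le\tau$.

In the remaining ranges of $\tau$ the claimed order is constant, and $d\ge d^0$ suffices. $\square$

### Proof of Theorem 5

Write $Q=Q(F)$, and let $F_\rho$ be the distribution of $\rho X$. Define $z_0\in(0,1)$ by $z_0^p=1/(1+p(\rho-1))$. Fix $z\in(0,1)$ and put $y=zQ$. As $t\to\infty$, we have $\Lambda_F(y)/t\to z^p$ and $yh_F(y)/t\to pz^p$. Hence
$$\frac{\Lambda_F(y)+h_F(y)(\rho y-y)}t\longrightarrow(z/z_0)^p.\tag{14}$$

**Upper bound.** Let $z>z_0$ and $x=\rho y$. For large $t$, (14) and convexity give $\Lambda_F(x)>t$, so $Q<x<\rho Q$. By Proposition 2, $d(F,x)/S_F(y)$ is bounded away from zero. Since $\Lambda_{F_\rho}(x)=\Lambda_F(y)\le t-1$ for large $t$, inequality (12) gives $d(F_\rho,x)\ge S_F(y)/32$. Thus $H\le e^{tz^p(1+o(1))}$.

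**Lower bound.** Let $z<z_0$, take $t$ large, and consider any $x\in(Q,\rho Q)$. If $x\le\rho y$, then (14) and Proposition 2 give $d(F,x)\le S_F(y)$. If $x>\rho y$, multiply the hazard of $F_\rho$ beyond $\rho y$ by a constant large enough to bring its quantile below $x$. This shows that $d(F_\rho,x)\le S_{F_\rho}(\rho y)=S_F(y)$. Thus $H\ge1/S_F(y)=e^{tz^p(1+o(1))}$.

Letting $z\to z_0$ proves the claim for $H$. The claim for $N^*$ follows from (1) and Theorems 2 and 3. $\square$

### Details for Example 1

For $\tau$ near 1, take $x=t+1$. Proposition 2 with $y=0$ gives $d\ge1/(350(t+2)^2)$ for each non-optimal arm. Inequality (12) gives $d\ge e^{-(t+1)/\rho}/32$ for each optimal arm.

For $\tau$ near 0, take $x=\sqrt\rho\,t$. Any $G\in\mathcal I$ with $Q(G)\le x$ has $\Lambda_G(\rho)\ge\sqrt\rho$ by convexity, whereas an optimal arm has $\Lambda(\rho)=1$. So $d\ge1/C_\rho$ for each optimal arm. Inequality (12) gives $d\ge\tau/C_\rho$ for each non-optimal arm. $\square$
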